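\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\vertiii}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\begin{document}
\title{\bf Minimax Entrywise Estimation for Graphical Models with Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed to estimate every entry of a sparse $p\times p$ Gaussian precision matrix when its spectral norm and the marginal variances are bounded, but its degrees and column sums are not. Existing guarantees for such graphs with hubs require nearly $p$ observations. We show that for graphs with $O(p)$ edges and $n\le 2p$ observations, the minimax rate in maximum norm is $\min(1,p/n^{3/2})$ up to logarithmic factors, and the critical sample size is $p^{2/3}$. With $p^\alpha$ edges, the critical exponent is $\min\{\alpha,1,\max(1/2,2\alpha/3)\}$. For trees and planar graphs it is $1/2$. The upper bounds are attained by a second-order correction of a penalized likelihood estimator, computed by convex programming. The lower bounds come from weak edges among the neighbors of a hub, which cannot be located but together change the entries at the hub.
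\end{abstract}

\noindent{\it Keywords:} {\small precision matrix estimation, Gaussian graphical model, hubs, minimax rate, higher-order bias correction}

\section{Introduction}

The entries of a precision matrix $\Theta$ determine the partial correlations and the residual variances of a random vector. In a Gaussian graphical model they also determine the graph. An error bound in the entrywise maximum norm controls all of these quantities at once. Many biological networks have few edges overall but contain hubs, which are vertices with a very large number of neighbors \citep{tan}. We ask how well the entries can be estimated when a hub may have more neighbors than there are observations.

Sparse precision matrices are usually estimated column by column \citep{mb,cai} or by penalized likelihood \citep{friedman}. Their theory is of two kinds. Bounds based on the \emph{number of edges} $s$ allow hubs. They are in Frobenius norm and have order $\sqrt{(p+s)\log p/n}$ \citep{rothman,banerjee}, so they do not give consistency when $p>n$. Bounds in the \emph{maximum norm} allow $p\gg n$. They depend on the maximum degree or on the absolute column sums of $\Theta$ \citep{ravikumar,cai,ren,loh}, so they exclude large hubs.

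\citet{gan} argued that a bound on the spectral norm of $\Theta$ should take the place of a bound on its column sums. Their example is the star
\begin{equation}\label{eq:star}
\theta_{ii}=1,\qquad \theta_{1i}=\theta_{i1}=a/\sqrt p\quad(i\ne1),\qquad\theta_{ij}=0\ \text{ otherwise},
\end{equation}
with $a=1$. Its spectral norm is at most $2$, while its first column sum is of order $\sqrt p$. They prove the entrywise rate $\sqrt{\log p/n}$ for a spike-and-slab estimator named BAGUS. However, their theorem still involves a row-sum norm of the inverse Hessian, and it needs $n\gtrsim d^2\log p$ for maximum degree $d$. For the star this means $n\gtrsim p^2\log p$. This leaves open what a spectral bound permits when the degrees are unrestricted.

We answer this question. The contributions are the following.
\begin{itemize}
\item We construct a positive definite estimator whose entrywise error, on any graph with $s$ edges, is at most of order
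\[
\sqrt{\frac{\log p}{n}}+\frac{\min\{s\log p,\sqrt{p\log p}\}}{n}+s\Big(\frac{\log p}{n}\Big)^{3/2}.
\]
It needs no knowledge of $s$ or of the hubs. No irrepresentable condition, minimum signal condition or lower bound on the eigenvalues of $\Theta$ is used.
\item We prove that this is the minimax rate for $s=O(p)$. The bounds agree up to logarithmic factors, and up to constants away from the boundaries between regimes.
\item We find the critical exponent of the sample size at every level of sparsity. Bounded average degree gives $p^{2/3}$. With $p^{3/2}$ edges, sparsity no longer improves the exponent.
\item We show that the exponent drops to $1/2$ for trees, planar graphs and graphs grown by adding a bounded number of edges with each new vertex.
\end{itemize}

Section 2 describes the estimator. Section 3 states the results and compares them with earlier work, Section 4 gives the algorithm, and Section 5 concludes. All proofs are in the Supplementary Material.

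\subsection*{Notation}
For vectors and matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the entrywise maximum and sum norms. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute row or column sum of $A$ is $\vertiii{A}$. Further, $|A|$ is the entrywise absolute value, $\odot$ is the entrywise product, and $\|x\|_A=(x^TAx)^{1/2}$. We put
\[
\Sigma=[\sigma_{ij}]=\Theta^{-1},\qquad \lambda=\sqrt{\log p/n}.
\]
Positive constants $c,C$ may change between occurrences. They depend only on quantities declared to be fixed.

\section{Second-Order Correction of a Regularized Estimator}

We observe $n$ independent vectors from $N(0,\Theta^{-1})$, where $\|\Theta\|_2\le B$ and $\max_j\sigma_{jj}\le B$. We divide them into four parts of size $\lfloor n/4\rfloor$.

\subsection{The Pilot Estimator}
Let $\hat R$ be the sample correlation matrix of the first part, and $\hat D$ the diagonal matrix of its sample standard deviations, both computed without centering. Define $\tilde\Theta=\hat D^{-1}\hat K\hat D^{-1}$, where
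\begin{equation}\label{eq:pilot}
\hat K\in\arg\min_{0\prec K\preceq B^2I}\Big\{\tr(\hat RK)-\log\det K+\sum_{i\ne j}\pen(k_{ij})\Big\}.
\end{equation}
We require that $\pen(0)=0$, that $\pen(x)\ge2C_1\lambda|x|$ for a large constant $C_1$, and that $\pen$ is $C\lambda$-Lipschitz. The Lasso penalty qualifies and makes \eqref{eq:pilot} convex. The spike-and-slab penalty of \citet{gan} also qualifies when its spike and slab slopes, divided by $n$, are suitable multiples of $\lambda$. The use of correlations follows \citet{rothman}. The spectral constraint follows \citet{loh} and \citet{gan}.

\subsection{The Correction}
For every $p\times p$ matrix $W$, expanding the last term verifies that
\begin{equation}\label{eq:identity}
\Theta=W+W^T-W^T\Sigma W+(I-\Sigma W)^T\Theta(I-\Sigma W).
\end{equation}
From the second part of the sample, Algorithm \ref{alg} in Section 4 computes a matrix $W$ with
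\begin{equation}\label{eq:flat}
\|I-\Sigma W\|_\infty\le C\lambda .
\end{equation}
This bound involves the population covariance, and it holds without any sparsity. Let $S'$ and $S''$ be the sample covariance matrices of the last two parts. Our main estimator is
\begin{equation}\label{eq:second}
\hat\Theta_2=W+W^T-W^TS'W+(I-S'W)^T\tilde\Theta(I-S''W).
\end{equation}
For very sparse graphs the last term adds more noise than it removes bias. There we use the first-order estimator $\hat\Theta_1=2\tilde\Theta-\tilde\Theta S'\tilde\Theta$ of \citet{jankova}. Section 4 combines the two into a single estimator $\hat\Theta$.

\subsection{The Source of the Exponent 2/3}
Let $b_j$ be column $j$ of $I-\Sigma W$. The bias of \eqref{eq:second} at $(i,j)$ is $b_i^T(\tilde\Theta-\Theta)b_j$. At a hub, $\|b_j\|_2$ need not be small, and $\|\tilde\Theta-\Theta\|_2$ need not be small either. But the entries of $b_j$ are $O(\lambda)$, and the off-diagonal errors of $\hat K$ sum to $O(s\lambda)$. This gives a bias of order $s\lambda^3$.

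The same quantity arises as an obstruction. Join a hub to about $\lambda^{-2}$ neighbors, and place about $s$ further edges among those neighbors. Give every edge a weight slightly below the detection level $\lambda$. Each of the resulting triangles changes the hub's diagonal entry by about $\lambda^3$. We prove that their total effect can be hidden from every test. For $s=p$, it is of constant size when $n$ is about $p^{2/3}$.

\section{Theoretical Results}

\subsection{Conditions}
Fix a known constant $B\ge2$. For $s\ge1$, let $\cF(s)$ be the class of positive definite matrices $\Theta$ such that
\begin{enumerate}
\item[(A1)] $\|\Theta\|_2\le B$;
\item[(A2)] $\sigma_{jj}\le B$ for all $j$;
\item[(A3)] $\theta_{ij}\ne0$ for at most $s$ pairs $i<j$.
\end{enumerate}
Condition (A1) is the spectral condition of \citet{gan}. Condition (A2) is what their exponential moment condition amounts to for Gaussian data. The minimax risk over a class $\mathcal C$ is
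\[
\cR(\mathcal C)=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal C}\E\|\hat\Theta-\Theta\|_\infty .
\]
Except in Theorem \ref{thm:impossible} and Corollary \ref{cor:phase}, we assume throughout that
\begin{enumerate}
\item[(C)] $p$ is sufficiently large and $(\log p)^3\le n\le2p$.
\end{enumerate}
When $n>2p$, a rescaled inverse of the sample covariance matrix already has entrywise error $O_p(\lambda)$; see fact (F3) in Appendix A.

\subsection{Theoretical Results}
Define
\[
\psi=\lambda+\min\big\{s\lambda^2,\ \lambda\sqrt{p/n}\big\}+s\lambda^3 .
\]

\begin{thm}[Estimation accuracy in entrywise $\ell_\infty$ norm]\label{thm:upper}
For every $s$ and every $\Theta\in\cF(s)$, with probability at least $1-C/p$,
\[
\|\hat\Theta-\Theta\|_\infty\le C\min(1,\psi).
\]
After a preprocessing step, the same bound holds when (A2) fails for up to $\sqrt s$ unknown coordinates.
\end{thm}

The star \eqref{eq:star} with $a=1$ has $\sigma_{11}=p$ and all other variances equal to $2$, so the second statement covers it. When $\psi\le1$, thresholding $\hat\Theta$ at $C\psi$ selects no false edge and finds every edge larger than $2C\psi$, however many weaker edges are present.

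\begin{thm}[Minimax rate]\label{thm:rate}
If $s\le C_0p$ for a fixed $C_0$, then
\[
c(\log p)^{-7}\min(1,\psi)\le\cR(\cF(s))\le C\min(1,\psi).
\]
The factor $(\log p)^{-7}$ can be removed if, for a fixed $\epsilon\in(0,1/2)$, either $s\le p^{1/2-\epsilon}$ or $\sqrt{p\log p}\le s\le p^{-\epsilon}\min(p,n^{3/2})$.
\end{thm}

For $s\asymp p$, the rate is $\min(1,p/n^{3/2})$ up to logarithmic factors. The next theorem applies to denser graphs as well. It shows that with more than $n^{3/2}$ edges, even the sign of a strong edge cannot be learned.

\begin{thm}[Impossibility beyond $n^{3/2}$ edges]\label{thm:impossible}
Fix $\epsilon\in(0,1)$, and let $n\to\infty$ with $p\ge n^{1+\epsilon}$ and $s\ge n^{3/2+\epsilon}$. There are a constant $c_\epsilon>0$ and two priors on $\cF(s)$ with the following properties. Under the first, $\theta_{12}=c_\epsilon$. Under the second, $\theta_{12}=-c_\epsilon$. The total variation distance between the two laws of the sample tends to zero.
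\end{thm}

\begin{cor}[Critical sample size]\label{cor:phase}
Let $s=\lceil p^\alpha\rceil$ and $n=\lceil p^\beta\rceil$ for fixed $\alpha\in(0,2]$ and $\beta>0$. Define
\[
\beta^*(\alpha)=\begin{cases}
\alpha,&0<\alpha\le1/2,\\
1/2,&1/2\le\alpha\le3/4,\\
2\alpha/3,&3/4\le\alpha\le3/2,\\
1,&3/2\le\alpha\le2.
\end{cases}
\]
As $p\to\infty$, $\cR(\cF(s))$ tends to zero if $\beta>\beta^*(\alpha)$, and stays bounded away from zero if $\beta<\beta^*(\alpha)$.
\end{cor}

The hard graphs contain a small subgraph of large average degree. Excluding such subgraphs lowers the exponent. Let $\mathcal O_k$ consist of the precision matrices with eigenvalues in $[1/B,B]$ whose edges can be oriented so that every out-degree is at most $k$. This allows forests ($k=1$), planar graphs ($k=3$), and preferential attachment graphs with $k$ edges per new vertex.

\begin{thm}[Trees, planar graphs and related classes]\label{thm:orient}
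For every integer $k\ge1$,
\[
c\min\Big(1,\frac{\sqrt{p\log p}}{n}\Big)\le\cR(\mathcal O_k)\le C\,\frac{k\sqrt p\,\log p}{n}.
\]
\end{thm}

All of our lower bounds use matrices with eigenvalues in $[1/2,3/2]$. The results are therefore unchanged if $\cF(s)$ is restricted to well-conditioned matrices.

\subsection{Comparison with Existing Results}
\citet{ren} obtain the entrywise rate $\lambda+d\lambda^2$ under two-sided eigenvalue bounds. They prove its optimality when $p\ge d^\nu$ for some $\nu>2$. This is essentially the range $\alpha<1/2$ of Corollary \ref{cor:phase}. Their upper bound allows a capped-$\ell_1$ version of the degree, but for \eqref{eq:star} it still tends to zero only if $n\gg p\log p$. The bounds of \citet{ravikumar}, \citet{cai}, \citet{loh} and \citet{gan} need at least as many observations.

Some correction of the penalized likelihood is needed. Take $a=1/2$ in \eqref{eq:star}. Under (C), all off-diagonal sample covariances are $O_p(\lambda)$, uniformly. The graphical Lasso with a sufficiently large multiple of $\lambda$ as its penalty is then diagonal. Its estimate of $\theta_{11}=1$ converges to $\lim1/\sigma_{11}=3/4$.

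The entry $\theta_{11}$ is the reciprocal of a residual variance, so our problem is related to variance estimation in dense regression. \citet{dicker} and \citet{verzelen} obtain the rate $\sqrt p/n$ when the covariance of the predictors is known, or can be estimated accurately in spectral norm. The last term of \eqref{eq:second} resembles their statistics, and is a second-order influence function correction in the sense of \citet{robins}. Our analysis uses \eqref{eq:flat} in place of spectral consistency. \citet{javanmard} impose the analogous constraint with the sample covariance matrix.

For an unknown, unstructured and well-conditioned covariance, \citet{kong} attain a fixed accuracy with $p^{1-c}$ observations, where $c$ tends to zero with the error. They also prove that this is unavoidable. This corresponds to the endpoint $\alpha=2$. Theorem \ref{thm:impossible} shows that $p^{3/2}$ edges already force the exponent $1$.

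Our lower bound for stars adapts the detection argument of \citet{ingster} and \citet{verzelen}. The lower bound $s\lambda^3$ uses a diagonal adjustment suggested by the Bethe Hessian \citep{saade}. The proof of Theorem \ref{thm:impossible} draws on moment matching \citep{lepski} and on information percolation \citep{abbe,polyanskiy}. To our knowledge, the term $s\lambda^3$ in this problem, its optimality, and the resulting critical exponents are new.

\section{Computation}

\subsection{The Approximate Inverse}
Algorithm \ref{alg} builds each column of $W$ by a sequence of Lasso fits to the current residual. Each stage halves a bound on the part of the residual that is not yet small entrywise. Later stages make smaller updates and can use smaller batches, so the sample splitting costs only a constant factor.

Let $T=\lceil\log_2(1/\lambda)\rceil$. For a large constant $C_2$, put
\[
m_t=\lfloor2^{-t}n/20\rfloor,\quad r_t=2^{-t}\sqrt B,\quad\kappa_t=C_2\sqrt{\log p/m_t},\quad\mu_t=9\sum_{l<t}\kappa_lr_l .
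\]
For $0\le t<T$, let $S_t$ and $S_t^*$ be sample covariance matrices of batches of size $m_t$. All batches are disjoint and are taken from the second part of the sample. They use at most $n/5$ observations in total, and (C) gives $m_t\ge\log p$.

\begin{algorithm}[ht]
\caption{Column $w_j$ of $W$}\label{alg}
\begin{algorithmic}
\State $g_0\gets e_j$
\For{$t=0,\dots,T-1$}
\State $u_t\gets\arg\min_u\{\tfrac12u^TS_tu-u^Tg_t+(\mu_t+4\kappa_tr_t)\|u\|_1\}$, or $0$ if there is no minimizer
\State $g_{t+1}\gets g_t-S_t^*u_t$
\EndFor
\State \textbf{Return} $w_j=\sum_{t<T}u_t$
\end{algorithmic}
\end{algorithm}

\subsection{The Output}
We select $\hat\Theta_1$ if $\|\hat\Theta_1-\hat\Theta_2\|_\infty\le C_3\lambda\sqrt{p/n}$ for a large constant $C_3$, and $\hat\Theta_2$ otherwise. A similar rule appears in \citet{verzelen}. The output $\hat\Theta$ is a nearest point to the selected matrix, in maximum norm, among symmetric matrices with eigenvalues in $[\lambda,B+\lambda]$. This set contains $\Theta+\lambda I$. Hence the projection at most doubles the error and adds $\lambda$. The output is positive definite, and its error is always bounded by a constant.

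With the Lasso penalty in \eqref{eq:pilot}, the procedure consists of $pT$ Lasso programs and two convex matrix programs. The constants $C_1,C_2,C_3$ then depend only on $B$.

\section{Conclusion}
A bound on the spectral norm does allow entrywise estimation in graphs with large hubs, from far fewer observations than the hubs have neighbors. The rate $\sqrt{\log p/n}$ is lost, already for stars, once $p/n\to\infty$. The critical sample size is $p^{1/2}$ for trees and planar graphs, and $p^{2/3}$ for general graphs of bounded average degree.

Some questions remain. A logarithmic gap is left in Theorem \ref{thm:rate} at $s\asymp p$. For $p\ll s\ll n^{3/2}$ we have not identified the exact rate. The results are for Gaussian data, and we have not studied practical tuning or numerical performance.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Proofs of the Main Theorems}

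In the upper bounds, ``with high probability'' means with probability at least $1-C/p$. Symbols introduced within a proof are local to it. We use the following standard facts. In the first three, $S$ is the sample covariance matrix of $m\ge\log p$ observations from $N(0,\Sigma)$.
\begin{enumerate}
\item[(F1)] For fixed $u,v$, Bernstein's inequality gives $|u^T(S-\Sigma)v|\le C\sqrt{\log p/m}\,\|u\|_\Sigma\|v\|_\Sigma$ with probability at least $1-2p^{-5}$.
\item[(F2)] Let $G$ be an $m\times p$ standard Gaussian matrix, $z\sim N(0,I_p)$, and $\mathcal T$ a bounded set. With probability at least $1-2e^{-x^2}$,
\[
\sup_{v\in\mathcal T}\big|\|Gv\|_2-\sqrt m\|v\|_2\big|\le C\Big(\E\sup_{v\in\mathcal T}|z^Tv|+x\sup_{v\in\mathcal T}\|v\|_2\Big)
\]
\citep[Section 9.1]{vershynin}. Take $\mathcal T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. Under (A2), with probability at least $1-2p^{-5}$, all $v$ satisfy $\big|\|v\|_S-\|v\|_\Sigma\big|\le C\sqrt{\log p/m}\,\|v\|_1$.
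\item[(F3)] In dimension $h\le m$, the ratio $m\,v^T\Sigma^{-1}v/v^TS^{-1}v$ has the $\chi^2_{m-h+1}$ law for each fixed $v\ne0$. Suppose $h\le\min(m/2,p)$, $m\ge C\log p$ and $\|\Sigma^{-1}\|_2\le B$. By polarization, $(m-h+1)S^{-1}/m$ has entrywise error at most $C\sqrt{\log p/m}$ with high probability.
\item[(F4)] Let $X$ be a symmetric $N\times N$ matrix with zero diagonal and independent centered entries above it, bounded by $a$ and with variances at most $v$. The matrix Bernstein inequality \citep[Theorem 5.4.1]{vershynin} gives $\mathbb P(\|X\|_2\ge x)\le2N\exp\{-x^2/(2Nv+2ax/3)\}$.
\item[(F5)] (Le Cam.) Suppose two priors on $\mathcal C$ have supports at distance at least $\delta$ in maximum norm, and the two laws of the sample are within $1/2$ in total variation. Then $\cR(\mathcal C)\ge\delta/8$.
\end{enumerate}

The next four results are proved in Appendix B.

\begin{lemma}\label{lem:W}
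Under (A1) and (A2), with high probability, $\|I-\Sigma W\|_\infty\le C\lambda$ and $\max_j\|w_j\|_\Sigma\le C$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
Let $\Theta\in\cF(s)$, $D=\diag(\sigma_{jj}^{1/2})$, $K=D\Theta D$ and $M=\Sigma^{1/2}\tilde\Theta\Sigma^{1/2}$. With high probability,
\[
\|\hat K-K\|_F\le C\sqrt s\lambda,\qquad\|M-I\|_2\le C(\sqrt s\lambda+s\lambda^2),\qquad\|M\|_F\le C(\sqrt p+s\lambda^2),
\]
and $|b^T(\tilde\Theta-\Theta)b'|\le C(\lambda+s\lambda^3)$ whenever $\|b\|_\infty,\|b'\|_\infty\le\lambda$ and $\|b\|_\Theta,\|b'\|_\Theta\le1$.
\end{lemma}

\begin{prop}\label{prop:star}
Consider the matrices with $\|\Theta-I\|_2\le1/2$ whose edges form a star with at most $s$ edges. Their minimax risk is at least
$c\min\{1,\lambda+\min(s,\sqrt{p\log p})/n\}$.
If $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$, it is also at least $c\min(1,s\lambda^2)$.
\end{prop}

\begin{prop}\label{prop:triangle}
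There is an absolute constant $C_*\ge1$ with the following property. Let $L=\log p$, $1\le t\le L$ and $\gamma=\sqrt{t/n}$. If
\[
s\gamma^2\ge L^2\qquad\text{and}\qquad e^{C_*t}\max(s/p,\ s\gamma^3)\le L^{-3},
\]
then $\cR(\cF(s))\ge c\,s\gamma^3$.
\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
\emph{Step 1: the second-order estimator.} Condition on the first two parts of the sample, on the events of Lemmas \ref{lem:W} and \ref{lem:pilot}. The vectors $b_j=e_j-\Sigma w_j$ satisfy
\[
\|b_j\|_\infty\le C\lambda,\qquad\|b_j\|_\Theta\le\sqrt B+\|w_j\|_\Sigma\le C.
\]
Put $\xi_i=(S'-\Sigma)w_i$ and $\zeta_j=(S''-\Sigma)w_j$. By \eqref{eq:identity},
\[
(\hat\Theta_2-\Theta)_{ij}=b_i^T(\tilde\Theta-\Theta)b_j-\xi_i^Tw_j-\xi_i^T\tilde\Theta b_j-b_i^T\tilde\Theta\zeta_j+\xi_i^T\tilde\Theta\zeta_j .
\]
We have $\|\tilde\Theta b_j\|_\Sigma\le\|M\|_2\|b_j\|_\Theta$. So (F1) bounds the three middle terms by $C\lambda(1+\|M\|_2)$. Given $S'$, it bounds the last term by $C\lambda\|M\Sigma^{-1/2}\xi_i\|_2$.

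Let $m=\lfloor n/4\rfloor$ and $u=\Sigma^{1/2}w_i$, and let $P$ project onto $u^\perp$. Splitting each whitened observation along $u$ and $u^\perp$ shows that $\Sigma^{-1/2}\xi_i$ has the law of
\[
(\chi^2/m-1)u+\|u\|_2(\chi/m)Pz,
\]
with independent $\chi^2\sim\chi^2_m$ and $z\sim N(0,I)$. Gaussian concentration gives $\|M\Sigma^{-1/2}\xi_i\|_2\le C(\lambda\|M\|_2+\|M\|_F/\sqrt n)$ with probability at least $1-Cp^{-5}$. By a union bound, with high probability,
\begin{equation}\label{eq:master}
\|\hat\Theta_2-\Theta\|_\infty\le\max_{i,j}|b_i^T(\tilde\Theta-\Theta)b_j|+C\lambda\big(1+\|M\|_2+\|M\|_F/\sqrt n\big).
\end{equation}
This argument applies to any symmetric pilot computed from the first part. By Lemma \ref{lem:pilot} and $n\le2p$, the right side is at most $C(\lambda\sqrt{p/n}+s\lambda^3)$.

\emph{Step 2: the selection rule.} Identity \eqref{eq:identity} with $\tilde\Theta$ in place of $W$ gives
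\[
\hat\Theta_1-\Theta=-\tilde\Theta(S'-\Sigma)\tilde\Theta-(\tilde\Theta-\Theta)\Sigma(\tilde\Theta-\Theta).
\]
Here $\|\tilde\Theta e_j\|_\Sigma\le\sqrt B\|M\|_2$ and $\|(\tilde\Theta-\Theta)e_j\|_\Sigma\le\sqrt B\|M-I\|_2$. If $s\lambda^2\le1$, then (F1) and Lemma \ref{lem:pilot} give $\|\hat\Theta_1-\Theta\|_\infty\le C(\lambda+s\lambda^2)$.

There are three cases. If $s\lambda^2\le\min(1,\lambda\sqrt{p/n})$, both estimators have error at most $C\lambda\sqrt{p/n}$. Then $\hat\Theta_1$ is selected and has error at most $C\psi$. If $s\lambda^2>\lambda\sqrt{p/n}$, the selected matrix is within $C_3\lambda\sqrt{p/n}$ of $\hat\Theta_2$, so its error is at most $C\psi$. Otherwise $\psi>1$. In each case the final projection gives the claim.

\emph{Step 3: coordinates with large variance.} We may assume $s\lambda^3\le1$, so that $\sqrt s\le n^{3/4}$. Put $m=\lfloor n/3\rfloor$. Let $H$ be the set of coordinates whose sample variance exceeds $2B$ on the first $m$ observations. With high probability, $|H|\le\sqrt s$ and $\sigma_{jj}\le4B$ for $j\notin H$.

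Let $(X_H,X_{H^c})$ be the data matrix of the next $2m$ observations. Simulate an $m\times|H|$ matrix $X_H'$ with independent $N(0,1/B)$ entries. Since $\Sigma_{HH}\succeq I/B$ and $|H|=o(m)$, with high probability $X_H'^TX_H'\preceq X_H^TX_H$. We can then append $m$ rows to $X_H'$ so that the result has the same Gram matrix as $X_H$. Hence $X_H'=OX_H$ for an $m\times2m$ matrix $O$ with orthonormal rows, depending only on $X_H$ and $X_H'$. If the construction fails, we return $I$.

The errors in the population regression of $X_{H^c}$ on $X_H$ are independent of $O$. So $(X_H',OX_{H^c})$ agrees with high probability with a Gaussian sample of size $m$. This sample has the original conditional law given the coordinates in $H$, and marginal law $N(0,I/B)$ on $H$. Its precision matrix $\Theta'$ is obtained by adding $BI-\Sigma_{HH}^{-1}\succeq0$ to the $H\times H$ block of $\Theta$. Thus $\Theta\preceq\Theta'\preceq2BI$, and $\Theta'\in\cF(2s)$ with $4B$ in place of $B$. Estimate $\Theta'$ by Steps 1 and 2, and $\Sigma_{HH}^{-1}$ by (F3). Subtracting the estimated block and projecting proves the second statement.
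\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
The upper bound follows from Theorem \ref{thm:upper}, because the error is bounded and $1/p\le\lambda$.

Let $L=\log p$. Proposition \ref{prop:star} accounts for the first two terms of $\psi$ up to a factor $L$. For the third, put $s'=L^{-4}\min(s,p,n^{3/2})$. If $s'\ge nL^2$, Proposition \ref{prop:triangle} with $s'$ and $t=1$ gives the lower bound $cs'n^{-3/2}$. Otherwise $s'n^{-3/2}\le L^{3/2}\lambda$. In both cases the risk is at least
\[
cL^{-3/2}s'n^{-3/2}\ge cL^{-7}\min(1,s\lambda^3).
\]

If $s\le p^{1/2-\epsilon}$, then $\psi\le\lambda+2s\lambda^2$ and Proposition \ref{prop:star} gives the sharp bound. Now let $\sqrt{p\log p}\le s\le p^{-\epsilon}\min(p,n^{3/2})$. If $s\lambda^2\le\sqrt{p/n}$, then $\psi\le C\lambda\sqrt{p/n}$ and Proposition \ref{prop:star} again suffices. Otherwise $\sqrt{pn}<sL\le p^{1-\epsilon}L$, which gives $s\lambda^2>\sqrt{p/n}>p^\epsilon/L$. Proposition \ref{prop:triangle} then applies with $t=\epsilon L/(2C_*)$ and gives $cs\lambda^3\ge c\psi$.
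\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:impossible}]
We construct one prior under which $\theta_{12}$ is a nonzero constant. We show that negating coordinate $2$ changes the law of the sample by $o(1)$ in total variation. The second prior is the image of the first under this negation. The proof has five steps.
\begin{itemize}
\item Step 1 joins coordinates $1$ and $2$ through a chain of random dense directions.
\item Step 2 replaces this dense prior by a sparse one.
\item Step 3 writes the dense model in terms of latent variables.
\item Step 4 replaces the observations by more informative random queries.
\item Step 5 shows that the queries cannot follow the whole chain.
\end{itemize}

\emph{Step 1.} Put $\delta=\epsilon/4$ and $\ell=\log n$. Fix integers $J>1/\delta$ and $M>3/\delta$, and let
\[
N=\lceil n^{1+\delta}\rceil,\qquad\gamma=n^{-1/2-\delta},\qquad q=\ell^3/(N\gamma).
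\]
We use $N+2\le p$ coordinates and let the others be independent standard normal. We call coordinates $3,\dots,N+2$ interior.

Let $(z_0,\dots,z_{J+1})$ be centered Gaussian with unit variances, covariance $1/5$ between consecutive terms, and all other covariances zero. Let $\Gamma$ be the covariance matrix of
\[
(z_0,\ z_1/5+\varepsilon_1,\ \dots,\ z_J/5+\varepsilon_J,\ z_{J+1}),
\]
where the $\varepsilon_j$ are independent standard normal. Then $\|\Gamma-I\|_2\le3/25$, so $\|\Gamma^{-1}-I\|_2\le3/22$. The matrix $\Gamma$ is tridiagonal with nonzero entries next to the diagonal. By the cofactor formula, $(\Gamma^{-1})_{0,J+1}\ne0$.

Let $V$ be $N\times J$ with independent $N(0,1/N)$ entries. Put $\bar V=[e_1,V,e_2]$, with $V$ placed on the interior coordinates. Independently of $V$, let $\Xi$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries $\xi_e$ above it. Each $\xi_e$ equals $\gamma h/M$ with probability $q/(2M)$ for $h=\pm1,\dots,\pm M$, and is zero otherwise. Define
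\[
\Theta^\circ=I+\bar V(\Gamma^{-1}-I)\bar V^T,\qquad\Theta^*=\Theta^\circ+\diag(0_{2\times2},\Xi).
\]
Then $\theta^*_{12}=(\Gamma^{-1})_{0,J+1}$. Whenever a matrix below is not positive definite, we assign it standard normal data.

\emph{Step 2.} With probability tending to one, $\|V\|_2\le1.1$ and $\|V\|_\infty\le\ell/\sqrt N$. Condition on such a $V$. Then $\|\Theta^\circ-I\|_2\le1/6$. At a pair $e$ of distinct interior coordinates, the entry $x_e$ of $\Theta^\circ$ satisfies $|x_e|\le C\ell^2/N=o(q\gamma)$.

The first $M$ moments of $(x_e+\xi_e)/\gamma$ therefore differ from those of $\xi_e/\gamma$ by $o(q)$. The matrix $[(h/M)^r]_{1\le r,h\le M}$ is invertible. So we can match these moments by changing the masses of $\xi_e$ at its $M$ positive atoms by $o(q)$, and compensating at zero. This gives independent variables $\zeta_e$ with
\[
|\zeta_e|\le\gamma,\qquad\mathbb P(\zeta_e\ne0)\le2q,\qquad\E\zeta_e^r=\E(x_e+\xi_e)^r\quad(1\le r\le M).
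\]
Replace the entries $x_e+\xi_e$ of $\Theta^*$ by $\zeta_e$, one pair at a time. Every intermediate matrix has mean $\Theta^\circ$. Its centered entries are bounded by $2\gamma$ and have variance at most $q\gamma^2$. Since $Nq\gamma^2=\ell^3\gamma$, (F4) shows that it is within $1/20$ of $\Theta^\circ$ in spectral norm, except with probability at most $e^{-\sqrt n}$.

Consider the replacement at $e$, and condition on the other entries. Let $\Theta(u)$ be the matrix with value $u$ at $e$, and $f_u$ the density of the sample. Except with probability $e^{-\sqrt n}$, we have $\|\Theta(0)-I\|_2\le1/4$. The formula for $f_u$ then extends analytically to complex $|u|\le n^{-1/2}$. The perturbation has rank two and $\|\Theta(\Re u)^{-1}\|_2\le2$, so
\[
\int|f_u|=\frac{|\det\Theta(u)|^{n/2}}{\det\Theta(\Re u)^{n/2}}\le\big(1+4(\Im u)^2\big)^{n/2}\le e^2 .
\]
By Cauchy's formula, the $r$th Taylor coefficient of $f_u$ at zero has $L^1$ norm at most $e^2n^{r/2}$. The terms with $r\le M$ have the same expectation before and after the replacement. All replacements together therefore change the law of the sample by at most
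\[
N^2\big\{C(2\gamma\sqrt n)^{M+1}+e^{-\sqrt n}\big\}=o(1)
\]
in total variation.

The final matrix has at most $2N+1+N^2q=O(\ell^3n^{3/2+2\delta})=o(s)$ edges in expectation. So with probability tending to one it has at most $s$ edges and lies within $1/4$ of $I$ in spectral norm. Its law conditioned on this event is our prior. It remains to prove the asymptotic invariance under the dense prior $\Theta^*$.

\emph{Step 3.} With probability tending to one, $\|\Xi\|_2\le1/20$ and $\|\Xi\|_F^2/N\le\ell^4\gamma$. Condition on such a $\Xi$, with $V$ again unconditioned. Write $I+\Xi=O\diag(\omega)O^T$ with $O$ orthogonal. Multiply the interior coordinates of the data by $\diag(\omega)^{1/2}O^T$. This map is invertible and commutes with negating coordinate $2$. The precision matrix becomes $I+\bar U(\Gamma^{-1}-I)\bar U^T$, where $\bar U=[e_1,U,e_2]$ and the entries $U_{aj}\sim N(0,1/(N\omega_a))$ are independent.

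Since $\tr\Xi=0$, we have $N^{-1}\sum_a\omega_a^{-1}=1+O(\ell^4\gamma)$. Hence $\|\bar U^T\bar U-I\|_F=O_p(\ell^4\gamma+N^{-1/2})=o_p(n^{-1/2})$. Also,
\[
\{I+\bar U(\Gamma^{-1}-I)\bar U^T\}\{I+\bar U(\Gamma-I)\bar U^T\}=I+\bar U(\Gamma^{-1}-I)(\bar U^T\bar U-I)(\Gamma-I)\bar U^T .
\]
By Pinsker's inequality, we may take the covariance matrix to be $I+\bar U(\Gamma-I)\bar U^T$, at a cost of $o(1)$ in total variation.

Let $Z$ have $n$ independent rows distributed as $(z_0,\dots,z_{J+1})$, and call its column $Z_j$ layer $j$. The first two data columns can now be written as $Z_0$ and $Z_{J+1}$. Interior column $a$ is $J^{-1/2}\sum_{j=1}^JX_{aj}$, where, independently given $U$ and $Z$,
\[
X_{aj}\sim N\big(\sqrt J\,U_{aj}Z_j/5,\ I_n\big).
\]
Reveal all $X_{aj}$ and all $|U_{aj}|$. This can only increase total variation. At a further cost of $o(1)$, we fix the $|U_{aj}|$ at values with $\sqrt J|U_{aj}|/5\le\ell/\sqrt N$, and clip the entries of layers $1,\dots,J$ to $[-\ell,\ell]$. The signs of the $U_{aj}$ remain independent and uniform.

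\emph{Step 4.} Put $\eta=n\ell^4/N=o(1)$. Given $Z_j=z$, the density of $X_{aj}$ with respect to $N(0,I_n)$ is
\[
k_z(x)=e^{-v^2\|z\|_2^2/2}\cosh(vz^Tx)\ge1/2
\]
for some $0\le v\le\ell/\sqrt N$. Under $N(0,I_n)$, $\E k_zk_{z'}=\cosh(v^2z^Tz')$.

Let $P$ and $Q$ be any laws of $z$ on $[-\ell,\ell]^n$. For $\mathbf i\in\{1,\dots,n\}^{2r}$, let $P_{\mathbf i}$ and $Q_{\mathbf i}$ be the laws of the product $z_{\mathbf i}=z_{i_1}\cdots z_{i_{2r}}$. The $\chi^2$ divergence between the two resulting laws of $X_{aj}$ is at most
\begin{equation}\label{eq:channel}
2\sum_{r\ge1}\frac{v^{4r}}{(2r)!}\sum_{\mathbf i}\big(\E_Pz_{\mathbf i}-\E_Qz_{\mathbf i}\big)^2
\le\sum_{r\ge1}\frac{2\eta^{2r}}{(2r)!}\,n^{-2r}\sum_{\mathbf i}\chi^2(P_{\mathbf i}\|Q_{\mathbf i}).
\end{equation}
The first bound uses $k_z\ge1/2$ and the series for $\cosh$. The second uses Cauchy--Schwarz and $|z_{\mathbf i}|\le\ell^{2r}$.

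The right side of \eqref{eq:channel} is exactly the $\chi^2$ divergence for the following observation, which we call a query. Draw $r\ge1$ with probability $2\eta^{2r}/(2r)!$, and put $r=0$ with the remaining probability. Then draw $\mathbf i$ uniformly and report $(r,\mathbf i,z_{\mathbf i})$.

Let $\mathbb P_+$ be the law of all observations, $\mathbb P_-$ their law after $Z_{J+1}$ is negated, and $\bar{\mathbb P}$ the average of the two. Let $\mathcal V$ collect all observations except $X_{aj}$, and let $h$ be the likelihood ratio of $\mathbb P_+$ to $\bar{\mathbb P}$ for $\mathcal V$. Then
\[
1+\chi^2(\mathbb P_+\|\bar{\mathbb P})=\bar\E\Big[h(\mathcal V)^2\big\{1+\chi^2\big(\mathbb P_+(X_{aj}\in\cdot\mid\mathcal V)\,\|\,\bar{\mathbb P}(X_{aj}\in\cdot\mid\mathcal V)\big)\big\}\Big].
\]
Given $Z_j$, the vector $X_{aj}$ is independent of $\mathcal V$. Apply \eqref{eq:channel} to the two conditional laws of $Z_j$ given $\mathcal V$. It shows that replacing $X_{aj}$ by an independent query of layer $j$ does not decrease $\chi^2(\mathbb P_+\|\bar{\mathbb P})$. We replace all $NJ$ vectors in turn. For any two laws,
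\[
\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le\chi^2(\mathbb P_+\|\bar{\mathbb P})\le\mathrm{TV}(\mathbb P_+,\mathbb P_-).
\]
So it suffices to prove asymptotic invariance when we observe $Z_0$, $Z_{J+1}$ and the queries.

\emph{Step 5.} Join two queries if they share a row index. Fix a tree on $J$ of the queries. Given their sizes $2r_a$, all its edges are present with probability at most $\prod_{\{a,b\}}4r_ar_b/n$, the product being over the tree edges. This follows by exposing the indices outward from a root. Since $\E(2r)^J\le C\eta^2$, the probability that some component has $J$ or more queries is at most
\[
CN^Jn^{-(J-1)}\eta^{2J}=Cn(n\ell^8/N)^J\le Cn^{1-\delta J}\ell^{8J}\to0 .
\]

The indices are independent of $Z$. Condition on indices for which every component has fewer than $J$ queries. The components partition the queried rows into blocks, and we make each unqueried row a block of its own. In every block, some layer $j\in\{1,\dots,J\}$ is not queried. On the rows of that block, negate layers $j+1,\dots,J+1$.

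The rows of $Z$ are independent. Within a row, $(z_0,\dots,z_{j-1})$ and $(z_{j+1},\dots,z_{J+1})$ are independent and symmetric, also after clipping. So this operation preserves the joint law of all entries on which the observations depend. It fixes $Z_0$ and negates $Z_{J+1}$. It also fixes each query, because a query multiplies an even number of entries from one layer and one block. The conditional law of the observations is thus exactly invariant, which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:phase}]
If $\beta>1$, use (F3) and truncate the entries to $[-B,B]$. If $\beta^*(\alpha)<\beta\le1$, then $\beta>\alpha$ or $\beta>\max(1/2,2\alpha/3)$. In both cases $\psi\to0$, and Theorem \ref{thm:upper} applies.

If $\beta<\beta^*(\alpha)$, then $\beta<\min(\alpha,1/2)$ or $\beta<\min(1,2\alpha/3)$. Use Proposition \ref{prop:star} in the first case, and Theorem \ref{thm:impossible} with (F5) in the second.
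\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:orient}]
The lower bound is Proposition \ref{prop:star} with $s=p$.

For the upper bound, note that $\mathcal O_k\subset\cF(s)$ with $s=kp$. Let $\check K$ be a Frobenius projection of $\hat K$ onto the symmetric matrices whose graph has an orientation with out-degrees at most $k$. It is found by a maximum weight matching, in which the pair $\{i,j\}$ has weight $\hat k_{ij}^2$ and may be matched to one of $k$ copies of $i$ or of $j$. Use the pilot $\hat D^{-1}\check K\hat D^{-1}$ in \eqref{eq:second}, and truncate the entries of the result to $[-B,B]$.

The matrix $\Delta=\check K-K$ satisfies $\|\Delta\|_F\le2\|\hat K-K\|_F\le C\sqrt s\lambda$. Its graph has an orientation with out-degrees at most $2k$. Apply Cauchy--Schwarz over its support, and group the edges by their initial vertex. This gives
\[
|x^T\Delta y|^2\le(2k+1)\|\Delta\|_F^2\big(\|x\|_2^2\|y\|_\infty^2+\|x\|_\infty^2\|y\|_2^2\big).
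\]
In this class $\|b_j\|_2\le C$. Decomposition \eqref{eq:bias} in Appendix B, with this $\Delta$, then bounds the bias in \eqref{eq:master} by $C(\lambda+\sqrt{ks}\lambda^2)$. Since $\|\Sigma\|_2\le B$, we also have $\|M\|_2\le C(1+\sqrt s\lambda)$ and $\|M\|_F\le C(\sqrt p+\sqrt s\lambda)$. So with high probability the error is at most $C(\lambda\sqrt{p/n}+\sqrt{ks}\lambda^2)\le Ck\sqrt p\log p/n$. The exceptional event adds $O(1/p)$ to the risk.
\end{proof}

\section*{Appendix B: Other Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:W}]
Fix $j$. We prove by induction that
\begin{equation}\label{eq:induction}
v^Tg_t\le r_t\|v\|_\Sigma+\mu_t\|v\|_1\qquad\text{for all }v.
\end{equation}
For $t=0$ this follows from $v_j\le\theta_{jj}^{1/2}\|v\|_\Sigma$. Assume it at stage $t$, and drop the index $t$.

By (F2), we may assume $|\|v\|_S-\|v\|_\Sigma|\le\kappa\|v\|_1$ for all $v$. The Lasso objective is then at least $\frac12\|u\|_S^2-r\|u\|_S+3\kappa r\|u\|_1$, so a minimizer $u$ exists. Its optimality conditions give $\|g-Su\|_\infty\le\mu+4\kappa r$ and
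\[
\|u\|_S^2+(\mu+4\kappa r)\|u\|_1=u^Tg\le r\|u\|_S+(\mu+\kappa r)\|u\|_1 .
\]
Hence $\|u\|_S\le r$ and $\kappa\|u\|_1\le r/12$.

Define the norm $N(v)=\|v\|_\Sigma+8\kappa\|v\|_1$. Then $N(u)\le2r$, and for all $v$,
\[
|v^T(S-\Sigma)v|\le2\kappa\|v\|_1\|v\|_\Sigma+\kappa^2\|v\|_1^2\le N(v)^2/8 .
\]
Polarization gives $|v^T(S-\Sigma)u|\le N(v)N(u)/4\le rN(v)/2$. The matrix $S^*$ is independent of $u$. So for large $C_2$, (F1) gives $\|(S^*-\Sigma)u\|_\infty\le\kappa r$. Adding the three bounds,
\[
v^T(g-S^*u)=v^T(g-Su)+v^T(S-\Sigma)u+v^T(\Sigma-S^*)u\le\frac r2\|v\|_\Sigma+(\mu+9\kappa r)\|v\|_1 .
\]
This is \eqref{eq:induction} at $t+1$. The failure probability, summed over stages and columns, is at most $CTp^{-3}$.

Now $\kappa_tr_t\le C2^{-t/2}\lambda$, so $\mu_T\le C\lambda$. Taking $v=\pm e_i$ in \eqref{eq:induction} gives $\|g_T\|_\infty\le\sqrt Br_T+\mu_T\le C\lambda$. The lemma follows from
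\[
e_j-\Sigma w_j=g_T+\sum_{t<T}(S_t^*-\Sigma)u_t,\qquad\|w_j\|_\Sigma\le\sum_{t<T}2r_t.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pilot}]
Let $R=K^{-1}$ be the correlation matrix, $Q=D\hat D^{-1}$ and $\Delta=\hat K-K$. Note that $1/B\le\sigma_{jj}\le B$ and $K\preceq B^2I$. By (F1), with high probability, $\|\hat R-R\|_\infty\le C_1\lambda$ and $\|Q-I\|_2\le C\lambda$.

Let $\nu_1,\dots,\nu_p$ be the eigenvalues of $R\hat K$, and put
\[
\mathcal D=\tr(R\Delta)-\log\det\hat K+\log\det K=\sum_i(\nu_i-1-\log\nu_i)\ge\sum_i(\sqrt{\nu_i}-1)^2 .
\]
The Hessian of $-\log\det$ is at least $B^{-4}$ on the feasible set, so $\mathcal D\ge\|\Delta\|_F^2/(2B^4)$. Split the off-diagonal part of $\Delta$ into $\Delta_1$, on the true edges, and $\Delta_0$, on the other pairs. Compare the objective \eqref{eq:pilot} at $\hat K$ and at $K$. Since $\hat R-R$ has zero diagonal,
\[
\mathcal D+C_1\lambda\|\Delta_0\|_1\le C\lambda\|\Delta_1\|_1\le C\lambda\sqrt s\|\Delta\|_F .
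\]
It follows that
\begin{equation}\label{eq:basic}
\|\Delta\|_F\le C\sqrt s\lambda,\qquad\mathcal D\le Cs\lambda^2,\qquad\|\Delta_0+\Delta_1\|_1\le Cs\lambda .
\end{equation}

At most $2s$ vertices have a neighbor. Outside their block, $R$ is the identity. Thus $\|R\|_2\le2s$ and $\|R\|_F\le\sqrt p+2s$. The eigenvalues of $M$ are the squared singular values of
\[
\hat K^{1/2}R^{1/2}+\hat K^{1/2}(Q-I)R^{1/2}.
\]
The first summand has singular values $\sqrt{\nu_i}$, all within $C\sqrt s\lambda$ of one. The second has spectral norm at most $C\sqrt s\lambda$. This proves the bound on $\|M-I\|_2$. Next use the triangle inequality for the Schatten $4$-norm and $\nu_i\le2+2(\sqrt{\nu_i}-1)^2$. We get
\[
\|M\|_F\le2\Big(\sum_i\nu_i^2\Big)^{1/2}+C\lambda^2\|R\|_F\le C(\sqrt p+s\lambda^2).
\]

For the last claim, put $x=D^{-1}b$ and $y=D^{-1}b'$. Then $\|x\|_K\le1$ and $\|x\|_\infty\le C\lambda$. The matrix $K$ is also the identity outside the block above, so $\|x\|_2^2\le1+Cs\lambda^2$. The same bounds hold for $y$. We have
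\begin{equation}\label{eq:bias}
b^T(\tilde\Theta-\Theta)b'=(Qx)^T\Delta(Qy)+\{(Qx)^TK(Qy)-x^TKy\}.
\end{equation}
By \eqref{eq:basic}, the off-diagonal part of $\Delta$ contributes at most $Cs\lambda^3$. Its diagonal contributes at most $C\|x\|_\infty\|y\|_2\|\Delta\|_F\le C(\sqrt s\lambda^2+s\lambda^3)$. Both $\|(Q-I)x\|_K$ and $\|(Q-I)y\|_K$ are at most $\eta=C(\lambda+\sqrt s\lambda^2)$, so the term in braces is at most $2\eta+\eta^2$ in absolute value. The claim follows from $2\sqrt s\lambda^2\le\lambda+s\lambda^3$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:star}]
We test $\Theta=I$ against a random star. Let $P=\lfloor p/2\rfloor$, and choose the hub $h$ uniformly from the first $P$ coordinates. From the remaining coordinates form $m\le\sqrt{p\log p}$ disjoint groups of size $g=\lfloor P/m\rfloor\ge p/(4m)$. Let $b$ have one nonzero entry $\pm a$ in each group, with uniform position and sign. Here $a^2=\min\{t/(2n),1/(9m)\}$, and $m,t$ are chosen below. Put
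\[
\Theta=I+\|b\|_2^2e_he_h^T-e_hb^T-be_h^T .
\]
Then $\|\Theta-I\|_2\le1/2$ and $\|\Theta-I\|_\infty=\max(a,ma^2)$. In this model the first $P$ coordinates are standard normal. The others equal $b$ times coordinate $h$, plus independent standard normal noise.

Condition on the first $P$ data columns $y_1,\dots,y_P$. With probability tending to one, $\|y_h\|_2^2\le2n$ for all $h$ and $|y_h^Ty_{h'}|\le Cn\lambda$ for all $h\ne h'$. Let $(h',b')$ be an independent copy of $(h,b)$. The second moment of the likelihood ratio is
\[
\E\exp(y_h^Ty_{h'}\,b^Tb')\le\E\exp\Big[\frac mg\{\cosh(a^2y_h^Ty_{h'})-1\}\Big]\le\frac{e^\Lambda}P+e^{C\lambda^2\Lambda},
\]
where $\Lambda=4m^2(\cosh t-1)/p$. We used $\cosh(xt)-1\le x^2(\cosh t-1)$ for $|x|\le1$. By (C), the bound tends to one if $\Lambda\le\frac12\log p$. This holds for
\[
(m,t)=\big(1,\tfrac12\log p\big)\qquad\text{and}\qquad(m,t)=\big(\lfloor\min(s,\tfrac14\sqrt{p\log p})\rfloor,1\big).
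\]
When $s\le p^{1/2-\epsilon}$, it also holds for $(m,t)=(\lfloor s\rfloor,\epsilon\log p)$. Applying (F5) to these choices proves the proposition.
\end{proof}

The proof of Proposition \ref{prop:triangle} needs one more lemma.

\begin{lemma}\label{lem:gas}
Let $o$ have independent Bernoulli$(\pi)$ coordinates. Let $V$ be symmetric, with nonnegative entries and $\vertiii V\le1$. Then
$\log\E e^{o^TVo}\le e^4\pi^2\|V\|_1+e^2\pi\tr V$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, tilt the law of $o$ by $e^{\tau o^TVo}$. Changing one coordinate from $0$ to $1$ raises $o^TVo$ by an amount in $[0,2]$. So under the tilted law, each coordinate equals $1$ with conditional probability at most $e^2\pi$, given the others. The tilted mean of $o^TVo$ is therefore at most the stated bound. This mean is the derivative of $\log\E e^{\tau o^TVo}$, and we integrate over $\tau$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:triangle}]
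The constants $C$ in this proof are absolute and do not depend on $C_*$. Since $t\ge1$, factors $Ct$ can be absorbed into $e^{Ct}$.

\emph{Step 1: a random graph.} Put
\[
m=\lfloor1/(25\gamma^2)\rfloor,\qquad k=s/(4m),\qquad q=k/m,\qquad\rho=k\gamma .
\]
The assumptions and (C) give
\[
\gamma L\le1,\qquad k\ge L^2,\qquad m\le s\le p/L^3,\qquad\rho\le Cs\gamma^3=o(1),\qquad mq^2\le C\rho^2\le1 .
\]
Take a random graph on $m$ vertices with independent edges of probability $q$. Let $\mathcal G$ be the event that all degrees lie in $[k/2,2k]$ and no two vertices have more than $L$ common neighbors. By binomial tail bounds,
\[
\mathbb P(\mathcal G^c)\le2me^{-ck}+m^2(e/L)^L\to0 .
\]
Let $A$ be the adjacency matrix conditioned on $\mathcal G$, and $D$ its diagonal degree matrix. Define
\[
H=\gamma A-\gamma^2D,\qquad E=(I-H)^{-1}-I .
\]
Then $\vertiii H\le3\rho$.

Call a matrix $X$ \emph{negligible} if $\|X\|_\infty\le C\gamma^2L$ and $\vertiii X\le C\rho^2$. This property is preserved under multiplication, on either side, by a matrix with bounded absolute row and column sums. On $\mathcal G$, the matrices $\gamma^2(A^2-D)$, $\gamma^3AD$, $\gamma^3DA$ and $\gamma^4D^2$ are negligible. Hence so are $H^2-\gamma^2D$ and $H^3$. From $E=H+H^2+H^3(I-H)^{-1}$ we obtain
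\[
E=\gamma A+N_1,\qquad N_1\text{ negligible}.
\]
Put $F=\gamma A+|N_1|$, which dominates $|E|$ entrywise. Then
\[
\|F\|_\infty\le C\gamma,\qquad\vertiii F\le C\rho,\qquad F^2=\gamma^2D+N_2,
\]
where $N_2$ is negligible and has nonnegative entries.

\emph{Step 2: the two priors.} From coordinates $2,\dots,p$ form $m$ disjoint groups of size $g=\lfloor(p-1)/m\rfloor$. Choose one active coordinate uniformly in each group, independently of $A$. Let $\Pi$ be the $(p-1)\times m$ matrix of the corresponding unit vectors, and let $b=\gamma\Pi\mathbf1$. Under both priors, coordinate $1$ is a standard normal variable $Y$. Given $Y$, the remaining coordinates have law
\[
N(bY,I)\ \text{ under the null},\qquad N(bY,I+\Pi E\Pi^T)\ \text{ under the alternative}.
\]
Writing $\Omega$ for the conditional precision matrix, which is $I$ or $I-\Pi H\Pi^T$, we have
\[
\Theta=\begin{pmatrix}1+b^T\Omega b&-b^T\Omega\\-\Omega b&\Omega\end{pmatrix}.
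\]
This matrix has at most $m+mk\le s$ edges. It satisfies $\|\Theta-I\|_2\le1/2$, because $\|b\|_2\le1/5$. Under the null, $\theta_{11}=1+m\gamma^2$. Under the alternative, $\theta_{11}$ is smaller by
\[
\gamma^2\mathbf1^TH\mathbf1=\gamma^3(1-\gamma)\tr D\ge s\gamma^3/16 .
\]
By (F5), it remains to show that the total variation distance tends to zero.

\emph{Step 3: the second moment.} Condition on the first data column $y$. With probability tending to one, $\|y\|_2^2\le2n$. Write the other columns as $(X^{(1)}+X^{(2)})/\sqrt2$, where the two matrices are independent given $(y,\Pi,A)$. The matrix $X^{(1)}$ is $\sqrt2\,yb^T$ plus standard Gaussian noise. The rows of $X^{(2)}$ are independent, with law $N(0,I)$ under the null and $N(0,I+2\Pi E\Pi^T)$ under the alternative. Reveal both matrices.

The law of $X^{(1)}$ is the same under both priors. Let $(\Pi,A)$ and $(\Pi',A')$ be independent draws from the posterior given $X^{(1)}$. Let $O$ be the set of groups in which they select the same coordinate, $o$ its indicator vector, and $E_O$ the principal submatrix on $O$. For centered Gaussian densities $\phi$ with covariances near the identity,
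$\int\phi_{I+X}\phi_{I+X'}/\phi_I=\det(I-XX')^{-1/2}$.
Since $\Pi^T\Pi'=\diag(o)$, the divergence of the alternative from the null satisfies
\begin{equation}\label{eq:chi}
1+\chi^2=\E\det(I-4E_OE_O')^{-n/2}.
\end{equation}

In this expectation $A$, $A'$ and $o$ are independent. The coordinates of $o$ are independent Bernoulli variables with a common mean $\pi$. Within one group, let $l_i$ be the likelihood ratio for column $i$ of $X^{(1)}$ being active. Under pure noise the $l_i$ are independent, and $\E_0l_i^2=\E_0l_i^{-1}=\exp(2\gamma^2\|y\|_2^2)\le e^{4t}$. Two posterior draws have the same joint law as the truth and one posterior draw. By the inequality between arithmetic and harmonic means,
\begin{equation}\label{eq:pi}
\pi=\E_0\frac{l_1^2}{\sum_il_i}\le\E_0l_1^2\cdot\frac{\sum_{i\ge2}\E_0l_i^{-1}}{(g-1)^2}\le Ce^{8t}\frac mp .
\end{equation}

\emph{Step 4: bounding the determinant.} If $\|X\|_2\le1/2$, the power series gives $-\log\det(I-X)\le\tr X+\|X\|_F^2$. So the logarithm of the integrand in \eqref{eq:chi} is at most
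\[
2n\tr(E_OE_O')+8n\tr(E_O^2E_O'^2).
\]
For the first trace, we have the entrywise bound
\[
E\odot E'\le\gamma A\odot F'+\gamma A'\odot F+C\gamma^2L|N_1| .
\]
The second trace is $\sum_{u,v\in O}(E_O^2)_{uv}(E_O'^2)_{uv}$. Its terms with $u\ne v$ sum to at most $C\gamma^2L\,o^TN_2o$. For the terms with $u=v$, use $(E_O'^2)_{uu}\le C\gamma\rho$ and $(E_O^2)_{uu}\le C\gamma\sum_{v\in O}F_{uv}$. Since $n\gamma^2=t$, the logarithm is at most $T_1+T_2+T_3$, where
\begin{gather*}
T_1=2n\gamma\,o^T(A\odot F')o,\qquad T_2=2n\gamma\,o^T(A'\odot F)o,\\
T_3=Ct\,o^T(L|N_1|+LN_2+\rho F)o .
\end{gather*}
By H\"older's inequality, it suffices to show that $\E e^{3T_i}\le1+o(1)$ for each $i$.

For $T_1$, integrate first over $A$. Removing the conditioning costs a factor $1/\mathbb P(\mathcal G)$. The coefficient of each edge in $3T_1$ is at most $Ct$, and $e^x-1\le xe^x$. Therefore
\[
\E_Ae^{3T_1}\le\mathbb P(\mathcal G)^{-1}\exp\big(6qn\gamma e^{Ct}\,o^TF'o\big),\qquad qn\gamma=n\rho/m\le Ct\rho .
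\]
The term $T_2$ is symmetric to $T_1$. In all three cases we are left with $\E e^{o^TVo}$, where $V$ is symmetric, entrywise nonnegative and independent of $o$. The diagonal of $F$ is that of $|N_1|$, so in each case
\[
\vertiii V\le e^{Ct}L\rho^2,\qquad\max_uV_{uu}\le e^{Ct}L^2\gamma^2 .
\]
For large $C_*$, the assumptions give $\vertiii V\le1$. Note that $m^3\rho^2\le s^2$ and $m^2\gamma^2\le s$. Lemma \ref{lem:gas} and \eqref{eq:pi} now yield
\[
\log\E e^{o^TVo}\le e^{Ct}L^2\Big(\frac{m^3\rho^2}{p^2}+\frac{m^2\gamma^2}p\Big)\le2e^{Ct}L^2\frac sp\le\frac2L .
\]
Hence $\chi^2\to0$, and the proposition follows.
\end{proof}

\end{document}
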